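\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\Rf}{R_{\textnormal{fb}}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oi}{{\bar\imath}}
\newcommand{\vect}[1]{\mathbf{#1}}
\allowdisplaybreaks[4]

\title{Feeding Back Sums: A Larger Achievable Region for Discrete Memoryless MACs with Common Rate-Limited Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a coding scheme for the two-user discrete memoryless multiple-access channel (MAC) with common rate-limited feedback in which the receiver decodes a sum of two codewords and feeds back a linear hash of it. The resulting region contains the regions of Belhadj Amor and of Shaviv \& Steinberg for every channel and every positive feedback rate, and the inclusion can be strict.

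We prove two matching converses. If the output determines the finite-field sum of the inputs, the scheme attains each boundary point of the perfect-feedback capacity region that lies strictly below the full-cooperation sum-rate with the least possible feedback rate. For a class of noisy band-selection MACs satisfying a divergence condition, it attains the capacity region at every positive feedback rate.

For the binary adder MAC, a feedback rate of about $0.3624$ bits is necessary and sufficient to achieve the perfect-feedback capacity region. Belhadj Amor's region, with auxiliaries of any finite size, reaches the perfect-feedback sum-capacity only from about $0.7911$ bits on.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Feedback lets the transmitters of a multiple-access channel (MAC) correlate their inputs. Gaarder \& Wolf~\cite{GW} used the binary adder MAC to show that this can enlarge the capacity region. Cover \& Leung~\cite{CL} gave a block-Markov scheme for general MACs: each transmitter decodes its partner's message, and the two then jointly remove the receiver's remaining uncertainty. Willems~\cite{W82} proved this scheme optimal when one input is a function of the output and the other input. It is not optimal in general~\cite{Oz}. Bross \& Lapidoth~\cite{BL} and Venkataramanan \& Pradhan~\cite{VP} improved it by postponing the decoding at the transmitters.

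These results assume perfect feedback. For a feedback link of finite rate, Shaviv \& Steinberg~\cite{SS} let the receiver describe its outputs with a Heegard-Berger code~\cite{HB}. Belhadj Amor~\cite{BA} combined this description with the postponed decoding of~\cite{VP}. The region in~\cite[Theorem~1]{BA} contains that of~\cite{SS}, and it is the largest single-letter region that we know of for this model. In both schemes the feedback is a compressed output sequence, from which a transmitter decodes a whole layer of its partner's message.

To cooperate, however, the transmitters need to share only as many bits as the receiver lacks. In this paper the receiver decodes the sum $\vect t_1+\vect t_2$ of two codewords and feeds back $\mathsf E(\vect t_1+\vect t_2)$ for a matrix $\mathsf E$. Both transmitters then know $\mathsf E\vect t_1$, and they send it jointly. Neither has to decode the other's codeword, and this part of the feedback describes no channel noise. Our results are as follows.
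\begin{itemize}
\item Theorem~\ref{thm:main} is an achievable region for every discrete memoryless MAC. It contains the region of~\cite{BA}.
\item Theorem~\ref{thm:least} treats MACs whose output determines the finite-field sum of the inputs. It gives the least feedback rate for each boundary point of the perfect-feedback capacity region that lies strictly below the full-cooperation sum-rate.
\item Theorem~\ref{thm:band} gives the capacity region, at every positive feedback rate, of band-selection MACs that satisfy a divergence condition.
\item Theorem~\ref{thm:adder} and Proposition~\ref{prop:gap} show that on the binary adder MAC the region of~\cite{BA} needs more than twice the optimal feedback rate to reach the perfect-feedback sum-capacity.
\end{itemize}

Several ingredients are borrowed. Linear hashing of a sum goes back to K\"orner \& Marton~\cite{KM}. Decoding a sum over a MAC is the compute-and-forward idea of Nazer \& Gastpar~\cite{NG}, and our computation rate has the form found by Padakandla \& Pradhan~\cite{PP}. Decoded sums of lattice codewords have been sent over rate-limited feedback links in interference channels~\cite{VSA,AAW}. Heidari, Shirani \& Pradhan~\cite{HSP} let a transmitter decode a sum on a three-user MAC with perfect feedback. Our converses build on the dependence-balance argument of Hekstra \& Willems~\cite{HW}, which in Theorem~\ref{thm:least} we apply to a quantized conditional law of an input rather than to a channel output.

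\section{Channel Model}
\label{sec:model}
The MAC has finite alphabets $\mathcal X_1,\mathcal X_2,\mathcal Y$ and the memoryless law $P_{Y|X_1X_2}$. The messages $M_1,M_2$ are independent, and $M_i$ is uniform on $\{1,\dots,\lfloor 2^{nR_i}\rfloor\}$. After channel use $t$, both transmitters obtain a symbol $F_t\in\mathcal F_t$ that is a function of $Y^t$. The alphabets $\mathcal F_t$ are part of the code and must obey
\begin{equation}
\sum_{t=1}^n\log|\mathcal F_t|\le n\Rf .
\label{eq:budget}
\end{equation}
The input $X_{i,t}$ is a function of $(M_i,F^{t-1})$, and the receiver estimates $(M_1,M_2)$ from $Y^n$. This is the model of~\cite{BA}.

The capacity region $\Cc(\Rf)$ is the closure of the set of rate pairs for which the average error probability can be made to vanish. We write $\Cc_\infty$ for the capacity region with perfect feedback ($F_t=Y_t$). Throughout, $\Rf>0$, all rates are nonnegative, $\log$ has base $2$, $h$ is the binary entropy function, and $\oi=3-i$.

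\section{Achievable Region}
\label{sec:region}
Let $\Fq$ be a finite field. Consider a tuple of finite random variables
\[
(W,V_1,V_2,U_1,U_2,T_1,T_2,X_1,X_2,Y,Y_{12},Y_1,Y_2),\qquad T_1,T_2\in\Fq,
\]
and a second such tuple, marked with tildes, that represents the preceding block. Put $S=(W,V_1,V_2,Y_{12})$. The pair of tuples is \emph{stationary} if both have the same law and the conditional law of the untilded tuple given the tilded one is
\begin{equation}
P_W\Big(\prod_{i=1}^2P_{V_i|\tilde S\tilde U_i}P_{U_i|WV_i}P_{T_iX_i|WV_iU_i}\Big)P_{Y|X_1X_2}P_{Y_{12}|WY}\prod_{i=1}^2P_{Y_i|WYY_{12}} .
\label{eq:kernel}
\end{equation}
Apart from the new variables $T_1,T_2$, these are the distributions allowed in~\cite[Theorem~1]{BA}. Note that the two tuples are conditionally independent given $(W,V_1,V_2)$. Abbreviate
\[
Q=(W,V_1,V_2,U_1,U_2),\quad L=T_1+T_2,\quad \hat Y_i=(Y_{12},Y_i),\quad
G_i=(\tilde S,\tilde Y_i,\tilde U_i,\tilde X_i,W,V_i,U_i,X_i),
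\]
and define
\begin{align*}
\Phi&=\max_i I(Y;Y_{12}|G_i)+\textstyle\sum_i I(Y;Y_i|Y_{12}G_i), & I_0&=I(W;Y|\tilde W\tilde Y),\\
g_i&=I(U_iV_i;\hat Y_\oi|G_\oi),\\
d_i&=I(U_i;Y|WV_1V_2U_\oi)+I(V_i;Y|\tilde S\tilde Y\tilde U_\oi WV_\oi), &
d_{12}&=I(U_1U_2;Y|WV_1V_2)+I(V_1V_2;Y|\tilde S\tilde YW),\\
c_i&=H(T_i|Q)-H(L|QY), & c_{12}&=I(T_1T_2;Y|Q),\\
a_i&=I(X_i;Y|QT_1T_2X_\oi), & a_{12}&=I(X_1X_2;Y|QT_1T_2).
\end{align*}

\begin{theorem}[Achievable Region]
\label{thm:main}
Fix a stationary pair for which either $c_1,c_2>0$ or $T_1,T_2$ are constant. Let $R_i=R_i'+R_i''+R_i'''$ for $i\in\{1,2\}$. Then $(R_1,R_2)\in\Cc(\Rf)$ if there are $R_0,\rho\ge0$ such that
\begin{subequations}
\label{eq:region}
\begin{align}
\Phi+\rho&\le\Rf, & R_0+\rho&\le I_0,\label{eq:r0}\\
R_i'&\le\min\{g_i,\,R_0+d_i\}, & R_1'+R_2'&\le R_0+d_{12},\label{eq:r1}\\
R_i''&\le c_i, & R_1''+R_2''&\le c_{12}+\rho,\label{eq:r2}\\
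R_i'''&\le a_i, & R_1'''+R_2'''&\le a_{12}.\label{eq:r3}
\end{align}
\end{subequations}
\end{theorem}

\begin{remark}
\label{rem:contain}
Let $\Bc(\Rf)$ be the set of pairs that Theorem~\ref{thm:main} gives with constant $T_1,T_2$. This set already contains the region of~\cite[Theorem~1]{BA}.

Indeed, take $\rho=0$ and $R_0=I_0$, and put $\bar g_i=\min\{g_i,I_0+d_i\}$. Since $d_i\le d_{12}$ and $a_i\le a_{12}\le a_1+a_2$, adding the corner points of the pentagons \eqref{eq:r1} and \eqref{eq:r3} shows that $\Bc(\Rf)$ is described by
\begin{equation}
\Phi\le\Rf,\qquad R_i\le a_i+\bar g_i,\qquad R_1+R_2\le a_{12}+\min\{I_0+d_{12},\ \bar g_1+\bar g_2\}.
\label{eq:BA}
\end{equation}
The constraints of~\cite{BA} arise from \eqref{eq:BA} by four changes, none of which enlarges the region. In $\Phi$, the variable $G_i$ is replaced by $(W,X_i)$, which can only increase $\Phi$. The term $g_i$ is replaced by $I(U_i;\hat Y_\oi|G_\oi)\le g_i$. The terms $a_i,a_{12}$ are also conditioned on $Y_{12}$, which can only decrease them. The second terms of $d_i,d_{12}$ are also conditioned on $(\tilde Y_1,\tilde Y_2)$, which leaves them unchanged. The first, third and fourth claims hold because $(Y_{12},Y_1,Y_2)$ is generated from $(W,Y)$ alone.
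\end{remark}

\begin{remark}
The new constraints are \eqref{eq:r2}, where each fed-back bit adds one bit to the sum-rate bound. Proposition~\ref{prop:gap} shows that they give rate pairs outside the closed convex hull of $\Bc(\Rf)$.
\end{remark}

\section{Coding Scheme}
\label{sec:scheme}
This section proves Theorem~\ref{thm:main}. The layers $W,V_i,U_i,X_i$ and the descriptions $Y_{12},Y_i$ follow~\cite{VP,BA}. Resolution information is a hash, as in~\cite{WvdM}, and the analysis uses the random-binning method of~\cite{YAG}.

A \emph{hash of rate $r$} is a uniformly random map into a set of size $\lfloor2^{nr}\rfloor$, or a uniformly random matrix over $\Fq$ with $\lfloor nr/\log q\rfloor$ rows. Let $(A^n,O^n)$ be i.i.d.\ with law $P_{AO}$, and let $\chi$ be a tuple of independent hashes of total rate $r$, independent of $(A^n,O^n)$. We use three standard facts~\cite{EGK,HILL}.
\begin{itemize}
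\item[(F1)] \emph{Leftover hashing.} If $r<H(A|O)$ or $r=0$, the expected total variation distance between the law of $\chi(A^n)$ given $(O^n,\chi)$ and the uniform law tends to $0$.
\item[(F2)] \emph{Slepian-Wolf decoding.} If $r>H(A|O)$, then $A^n$ can be recovered from $(\chi(A^n),O^n,\chi)$ with probability tending to $1$.
\item[(F3)] \emph{Packing.} A sequence drawn from $O^n$ through a memoryless kernel $K(a|o)$ is jointly $P_{AO}$-typical with $O^n$ with probability at most $2^{-n(D-\delta)}$. Here $D=\E[-\log K(A|O)]-H(A|O)$, and $\delta\to0$ with the typicality parameter.
\end{itemize}

If $T_1,T_2$ are constant, then $R_1''=R_2''=0$. In that case set $\rho=0$ and omit every step that involves a matrix. For a small $\gamma>0$, multiply $R_0,\rho$ by $1-\gamma$ and the six message rates by $1-2\gamma$. Apart from the feedback constraint, each inequality in \eqref{eq:region} is now strict or has left side $0$. A message of rate $0$ needs no decoding. If $c_1,c_2>0$, then all of \eqref{eq:r2} is strict, because $c_{12}\ge I(T_1;Y|QT_2)\ge c_1$. Fix $\epsilon>0$ small compared with all these margins.

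\subsection{Code construction}
We use $B$ blocks of length $n$. In block $b$, Transmitter~$i$ has independent uniform messages $j_i^{(b)},m_i^{(b)},k_i^{(b)}$ of rates $R_i',R_i'',R_i'''$. The messages of the last three blocks are dummies. A fictitious block $0$ consists of $n$ i.i.d.\ samples of the tilded tuple, known to all terminals, and $j_i^{(0)}=1$.

The following objects are drawn independently, afresh for every block, and are known to all terminals. We omit their block index.
\begin{itemize}
\item Codebooks $\vect w(\lambda)$, $\vect v_i(j|\vect s,\vect u_i)$, $\vect u_i(j|\vect w,\vect v_i)$ and $\vect x_i(k|\vect w,\vect v_i,\vect u_i,\vect t_i)$. Each has one independent entry for each index and each value of the conditioning sequences. The entries are drawn memorylessly from $P_W$, $P_{V_i|\tilde S\tilde U_i}$, $P_{U_i|WV_i}$ and $P_{X_i|WV_iU_iT_i}$, respectively. The index $\lambda$ has rate $R_0+\rho$.
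\item A hash $\chi_0$ of rate $R_0$ for the pairs $(j_1,j_2)$.
\item Matrices $\mathsf A$, $\mathsf C_i$, $\mathsf D_i$, $\mathsf E$ of rates $H(L|QY)+\epsilon$, $R_i''$, $c_i-R_i''-2\epsilon$, $\rho$, respectively. Both users share $\mathsf A$ and $\mathsf E$.
\item For $\vect y_{12}$, a \emph{preset} hash of rate $(H(Y_{12}|WY)-\epsilon)^+$ and a \emph{feedback} hash of rate $\max_iI(Y;Y_{12}|G_i)+2\epsilon$. For $\vect y_i$, a preset hash of rate $(H(Y_i|WYY_{12})-\epsilon)^+$ and a feedback hash of rate $I(Y;Y_i|Y_{12}G_i)+2\epsilon$.
\item Uniformly distributed \emph{target values} for $\mathsf A\vect t_1$, $\mathsf A\vect t_2$, $\mathsf D_1\vect t_1$, $\mathsf D_2\vect t_2$ and the three preset hashes.
\end{itemize}

\subsection{Encoding, feedback and decoding}
At the start of block $b$, both transmitters know $\vect s^{(b-1)}$ and
\[
\lambda^{(b)}=\big(\chi_0(j_1^{(b-2)},j_2^{(b-2)}),\ \mathsf E\vect t_1^{(b-3)}\big),
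\]
where an entry with block index below $1$ is a constant. Transmitter~$i$ reads
\[
\vect w^{(b)}=\vect w(\lambda^{(b)}),\quad
\vect v_i^{(b)}=\vect v_i(j_i^{(b-1)}|\vect s^{(b-1)},\vect u_i^{(b-1)}),\quad
\vect u_i^{(b)}=\vect u_i(j_i^{(b)}|\vect w^{(b)},\vect v_i^{(b)}).
\]
It draws $\vect t_i^{(b)}$ from the memoryless kernel $P_{T_i|WV_iU_i}$, conditioned on the event that $\mathsf A\vect t_i^{(b)}$ and $\mathsf D_i\vect t_i^{(b)}$ equal their targets and $\mathsf C_i\vect t_i^{(b)}=m_i^{(b)}$. It then sends the $\vect x_i$-codeword with index $k_i^{(b)}$. Here and below, a draw conditioned on a null event is arbitrary.

After block $b$ the terminals carry out the following steps. A step that would decode a block with index below $1$ is skipped.
\begin{enumerate}
\item The receiver decodes $\lambda^{(b)}$ by joint typicality with $(\vect w^{(b-1)},\vect y^{(b-1)},\vect y^{(b)})$.
\item It decodes $(j_1^{(b-2)},j_2^{(b-2)})$. A candidate $j_i$ determines a $\vect u_i$-codeword in block $b-2$ and, through it, a $\vect v_i$-codeword in block $b-1$. The receiver seeks the unique pair that has the correct $\chi_0$-value and whose four codewords are jointly typical with $(\vect s^{(b-2)},\vect y^{(b-2)},\vect w^{(b-1)},\vect y^{(b-1)})$. It now knows $\vect q^{(b-2)}$ and $\vect s^{(b-1)}$.
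\item It decodes $\vect l^{(b-2)}=\vect t_1^{(b-2)}+\vect t_2^{(b-2)}$ from $(\vect q^{(b-2)},\vect y^{(b-2)})$ and from $\mathsf A\vect l^{(b-2)}$, which is the sum of two targets.
\item For block $b-3$ it knows $\vect q,\vect y,\vect l$ and the four hashes $\mathsf A\vect t_1$, $\mathsf E\vect t_1$, $\mathsf D_1\vect t_1$ and $\mathsf D_2\vect t_1=\mathsf D_2\vect l-\mathsf D_2\vect t_2$. It decodes $\vect t_1$, which gives $\vect t_2$, $m_1$ and $m_2$. It then decodes $(k_1,k_2)$ by joint typicality.
\item It draws $\vect y_{12}^{(b)}$, and then $\vect y_1^{(b)}$ and $\vect y_2^{(b)}$, from their memoryless kernels in \eqref{eq:kernel}, each conditioned on its preset hash being equal to the target. It feeds back their feedback hashes and, if $b\ge3$, the vector $\mathsf E\vect l^{(b-2)}$.
\item Transmitter~$i$ decodes $\vect y_{12}^{(b)}$ and then $\vect y_i^{(b)}$ from the hashes and its $G_i$-sequences.
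\item It decodes $j_\oi^{(b-1)}$ by testing each candidate's $\vect u_\oi$-codeword of block $b-1$ and $\vect v_\oi$-codeword of block $b$ for joint typicality with its $(G_i,\hat Y_i)$-sequences. It now knows $\vect s^{(b)}$. (The sequences $\vect v_1^{(1)},\vect v_2^{(1)}$ are known to all.)
\item Transmitter~2 computes $\mathsf E\vect t_1^{(b-2)}=\mathsf E\vect l^{(b-2)}-\mathsf E\vect t_2^{(b-2)}$. Both transmitters now know $\lambda^{(b+1)}$.
\end{enumerate}

\subsection{Error analysis}
Let a genie correct every decision after it is made. The systems with and without the genie agree until the first error, so it suffices to show that with the genie an error is unlikely.

We compare the genie-aided system with an \emph{ideal} one. There, $\vect t_i$, $\vect y_{12}$ and $\vect y_i$ are drawn without conditioning, and the targets and the messages $m_i$ are \emph{defined} as the resulting hash values.

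In the ideal system each codebook is read once, at an address that is independent of that codebook. Hence, given all hashes and all $j$- and $k$-messages, the true sequences are $n$ independent copies of the stationary Markov chain with transition law \eqref{eq:kernel}. Given the true sequences as well, the unread codebook entries keep their original law.

In the genie-aided system, a target or a message $m_i$ is not used before the draw that it constrains, so we may generate it at that moment. Given these values and the past, the drawn sequence has the same law in both systems. The hashes that constrain $\vect t_i$ have total rate $H(T_i|Q)-\epsilon=H(T_i|WV_iU_i)-\epsilon$. So (F1) applies to them, and it also applies to the preset hashes. Coupling the two systems at each of the $5B$ draws shows that their total variation distance tends to $0$. It remains to check the decoding steps in the ideal system.

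\emph{Step 1} succeeds by (F3) and \eqref{eq:r0}, since $I(W;\tilde W\tilde YY)=I_0$. \emph{Steps 3 and 6} succeed by (F2). For Step~6 we use $H(Y_{12}|YG_i)=H(Y_{12}|WY)$ and $H(Y_i|YY_{12}G_i)=H(Y_i|WYY_{12})$.

\emph{Step 4.} The variables $T_1,T_2$ are independent given $Q$, so
\[
H(T_1|QYL)=H(T_1T_2|QY)-H(L|QY)=c_1+c_2+H(L|QY)-c_{12}.
\]
The four hashes have total rate $H(L|QY)+\rho+c_1+c_2-R_1''-R_2''-3\epsilon$. By \eqref{eq:r2} this exceeds $H(T_1|QYL)$, and (F2) applies. The pair $(k_1,k_2)$ is decoded correctly by (F3) and \eqref{eq:r3}.

\emph{Steps 2 and 7.} The two codewords of a wrong candidate $j_1$ are unread entries. They are therefore drawn through the kernel $P_{\tilde U_1|\tilde W\tilde V_1}P_{V_1|\tilde S\tilde U_1}$. If they are tested against $O=(O',O'')$, the exponent in (F3) is
\begin{equation}
D=H(\tilde U_1|\tilde W\tilde V_1)+H(V_1|\tilde S\tilde U_1)-H(\tilde U_1V_1|O'O'').
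\label{eq:exponent}
\end{equation}
In Step~7 we have $O'=G_2$ and $O''=\hat Y_2$. In Step~2 with $j_2$ correct we have $O'=(\tilde S,\tilde Y,\tilde U_2,W,V_2)$ and $O''=Y$. In both cases \eqref{eq:kernel} gives $H(V_1|\tilde U_1O')=H(V_1|\tilde S\tilde U_1)$ and $I(\tilde U_1;O''|O'V_1)=0$, so that
\[
D=\big[H(\tilde U_1|\tilde W\tilde V_1)-H(\tilde U_1|O')\big]+I(V_1;O''|O').
\]
The untilded part of $O'$ depends on the tilded tuple only through $(\tilde S,\tilde U_2)$, and it can be dropped from the bracket. By stationarity, the bracket in Step~7 equals $I(U_1;\hat Y_2|WV_1V_2U_2X_2)=I(U_1;\hat Y_2|G_2V_1)$, whence $D=g_1$. In Step~2 it equals $I(U_1;Y|WV_1V_2U_2)$, whence $D=d_1$. The case of a wrong $j_2$ is symmetric. If both indices are wrong in Step~2, the same computation with $(\tilde U_1,\tilde U_2)$, $(V_1,V_2)$ and $O'=(\tilde S,\tilde Y,W)$ gives $D=d_{12}$.

A wrong pair in Step~2 must also have the correct $\chi_0$-value. This happens with probability $1/\lfloor2^{nR_0}\rfloor$, independently of the typicality test. By the union bound and \eqref{eq:r1}, both steps succeed.

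The error probability thus vanishes as $n\to\infty$. Fixing the public randomness, the terminals' private randomness and the dummy messages gives a deterministic code. It feeds back at most $nB(\Rf+6\epsilon)$ bits, so it meets \eqref{eq:budget} once we append $\lceil 6\epsilon nB/\Rf\rceil$ idle channel uses. Letting $B\to\infty$, $\epsilon\to0$ and $\gamma\to0$ proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Capacity Results}
\label{sec:capacity}
Call a MAC \emph{sum-determining} if its input alphabets can be identified with subsets of some $\Fq$ so that $X_1+X_2$ is a function of $Y$. The output may contain further information, noisy or not. Integer adders with arbitrary finite input sets are of this kind. So is every binary-input MAC in which each input is a function of the output and the other input.

By Willems' theorem~\cite{W82}, the region $\Cc_\infty$ of a sum-determining MAC consists of the pairs with
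\begin{equation}
R_1\le H(X_1|W),\qquad R_2\le H(X_2|W),\qquad R_1+R_2\le I(X_1X_2;Y)
\label{eq:CL}
\end{equation}
for some $P_WP_{X_1|W}P_{X_2|W}$. By Carath\'eodory's theorem, any $W$ can be replaced by one with at most $|\mathcal X_1||\mathcal X_2|+3$ values without changing $P_{X_1X_2}$, $H(X_i|W)$ or $I(X_1X_2;Y|W)$. A pair in $\Cc_\infty$ is a \emph{boundary point} if no pair in $\Cc_\infty$ is larger in both coordinates. The full-cooperation sum-rate is $C_{\rm co}=\max_{P_{X_1X_2}}I(X_1X_2;Y)$.

\begin{theorem}[Least Feedback Rate]
\label{thm:least}
For a sum-determining MAC, $(R_1,R_2)\in\Cc(\Rf)$ if some $P_WP_{X_1|W}P_{X_2|W}$ satisfies \eqref{eq:CL} and
\begin{equation}
R_1+R_2\le I(X_1X_2;Y|W)+\Rf .
\label{eq:extra}
\end{equation}
If $(R_1,R_2)$ is a boundary point of $\Cc_\infty$ and $R_1+R_2<C_{\rm co}$, this condition is also necessary.
\end{theorem}

We do not claim that the condition is necessary for other rate pairs. For the next class, in contrast, we obtain the whole region.

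In a \emph{band-selection MAC}, the input $X_i=(K_i,X_i')$ consists of a band $K_i$ from a finite set and a symbol $X_i'\in\Fq$. The output is $Y=(Z,Y')$, and its two parts are independent given the inputs. If $K_1=K_2=k$, then $Z$ has a law $\Gamma_k$ and $Y'=X_1'+X_2'+N$, where the noise $N\in\Fq$ is independent of the inputs. If $K_1\ne K_2$, then $Y'$ is uniform and $Z$ has law $\Gamma_*$, a fixed mixture of the laws $\Gamma_k$. Let $C_{\rm a}=\log q-H(N)$, let $C_{\rm b}$ be the capacity of the channel $k\mapsto\Gamma_k$, and let $D_*=\max_kD(\Gamma_*\|\Gamma_k)$.

\begin{theorem}[Capacity Region]
\label{thm:band}
For a band-selection MAC with $C_{\rm a}>0$ and $2D_*\le C_{\rm a}$, and for every $\Rf>0$, the region $\Cc(\Rf)$ is given by
\[
R_1\le C_{\rm a},\qquad R_2\le C_{\rm a},\qquad R_1+R_2\le C_{\rm a}+\min\{\Rf,C_{\rm b}\}.
\]
\end{theorem}

For example, let $q=2$ and $\Pr[N=1]=0.1$, let $k\mapsto\Gamma_k$ be a binary symmetric channel with crossover probability $1/4$, and let $\Gamma_*$ be uniform. Then $C_{\rm a}\approx0.531$, $2D_*\approx0.415$ and $C_{\rm b}\approx0.189$.

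Both converses use the following version of the dependence balance~\cite{HW}.

\begin{lemma}
\label{lem:db}
Consider a code satisfying \eqref{eq:budget} and any finite random variables $Z_1,\dots,Z_n$ on the same probability space. With $\Omega_t=(Z^{t-1},F^{t-1})$,
\[
\sum_{t=1}^nI(M_1M_2;Z_t|\Omega_t)\le n\Rf+\sum_{t=1}^n\big[I(M_1;Z_t|M_2\Omega_t)+I(M_2;Z_t|M_1\Omega_t)\big].
\]
\end{lemma}
\begin{proof}
By the chain rule,
\begin{align*}
I(M_1M_2;Z_t|\Omega_t)-I(M_1;Z_t|M_2\Omega_t)-I(M_2;Z_t|M_1\Omega_t)
&=I(M_1;M_2|\Omega_t)-I(M_1;M_2|\Omega_tZ_t)\\
&\le I(M_1;M_2|\Omega_t)-I(M_1;M_2|\Omega_{t+1})+\log|\mathcal F_t|.
\end{align*}
Sum over $t$ and use $I(M_1;M_2)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:least}]
For sufficiency, apply Theorem~\ref{thm:main} with constant $U_i,V_i,Y_{12},Y_i$, with $T_i=X_i$, and with $\rho=\min\{\Rf,I(W;Y)\}$. Then $\Phi=0$, $I_0=I(W;Y)$, $c_i=H(X_i|W)$ and $c_{12}=I(X_1X_2;Y|W)$, so \eqref{eq:r2} becomes \eqref{eq:CL}--\eqref{eq:extra}. If some $H(X_i|W)$ is $0$, then $R_i=0$. In that case take constant $T_1,T_2$ and use $a_\oi=H(X_\oi|W)$.

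For necessity, take a sequence of codes satisfying \eqref{eq:budget} whose rates tend to $(R_1,R_2)$ and whose error probabilities vanish.

\emph{1) A limiting input law.} Let $\Lambda_t=(X_1^{t-1},X_2^{t-1},Y^{t-1})$. Given $\Lambda_t$, the messages are independent, and $M_i$ is uniform over the messages that produce $X_i^{t-1}$ under the feedback $F^{t-1}$. Let $\pi_{i,t}$ be the conditional law of $X_{i,t}$ given $\Lambda_t$. It is a function of $(X_i^{t-1},F^{t-1})$, hence of $(M_i,F^{t-1})$. Given $(\pi_{1,t},\pi_{2,t})$, the inputs have law $\pi_{1,t}\times\pi_{2,t}$.

Since the MAC is sum-determining, $\Lambda_t$ is a function of $(M_\oi,Y^{t-1})$. Fano's inequality gives
\[
nR_i-o(n)\le\sum_tH(X_{i,t}|M_\oi Y^{t-1})\le\sum_t\E H(\pi_{i,t}),
\qquad
n(R_1+R_2)-o(n)\le\sum_tI(X_{1,t}X_{2,t};Y_t).
\]
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Along a subsequence, $(\pi_{1,J},\pi_{2,J},X_{1,J},X_{2,J},Y_J)$ converges in law to some $(\pi_1,\pi_2,X_1,X_2,Y)$. In the limit the inputs have conditional law $\pi_1\times\pi_2$, and
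\[
R_i\le\E H(\pi_i),\qquad R_1+R_2\le I(X_1X_2;Y).
\]

\emph{2) One of $\pi_1,\pi_2$ determines the other.} The inputs are already independent given $\pi_i$ alone. Moreover $H(X_i|\pi_i)=\E H(\pi_i)$ and
\[
H(X_\oi|\pi_i)=\E H(\E[\pi_\oi|\pi_i])\ge\E H(\pi_\oi).
\]
So both $W=\pi_1$ and $W=\pi_2$ satisfy \eqref{eq:CL}. By strict concavity of entropy, the last inequality is strict unless $\pi_\oi$ is almost surely a function of $\pi_i$.

Suppose it is strict for both $i$. An equal mixture of the two choices of $W$, with the mixing index included in $W$, has $H(X_i|W)>R_i$ for both $i$ and the same input law. Now mix in, with a small weight, an input law that attains $C_{\rm co}$, using $W=(X_1,X_2)$. Mutual information is concave in the input law and $C_{\rm co}>R_1+R_2$, so all three inequalities in \eqref{eq:CL} become strict. This is impossible at a boundary point. We may therefore assume that $\pi_1$ is a function of $\pi_2$.

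\emph{3) The cost of this agreement.} Partition the simplex of laws on $\mathcal X_1$ into finitely many cells of diameter at most $\epsilon$ whose boundaries have probability $0$ under the law of $\pi_1$. A generically shifted grid will do. Let $\kappa$ map each cell to one of its points, and put $A_t=\kappa(\pi_{1,t})$ and $A=\kappa(\pi_1)$.

The variable $A_t$ is a function of $(M_1,F^{t-1})$, and $\pi_{2,t}$ is a function of $(M_2,F^{t-1})$. Lemma~\ref{lem:db} with $Z_t=A_t$ therefore yields
\[
\sum_tH(A_t|A^{t-1}F^{t-1})\le n\Rf+\sum_tH(A_t|\pi_{2,t}).
\]
As $F^{t-1}$ is a function of $Y^{t-1}$, it follows that
\begin{align*}
n(R_1+R_2)-o(n)&\le I(M_1M_2;A^nY^n)\\
&\le\sum_t\big[H(A_t|A^{t-1}Y^{t-1})+I(X_{1,t}X_{2,t};Y_t|A_t)\big]\\
&\le n\big[\Rf+H(A_J|\pi_{2,J})+I(X_{1,J}X_{2,J};Y_J|A_J)\big].
\end{align*}
By the choice of the cells, $A_J$ converges in law to $A$, jointly with the other variables. Relative entropy, and hence mutual information, is lower semicontinuous under convergence in law~\cite[Lemma~1.4.3]{DE}. Thus $\limsup H(A_J|\pi_{2,J})\le H(A|\pi_2)=0$, and
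\[
R_1+R_2\le\Rf+I(X_1X_2;Y|A)=\Rf+I(X_1X_2;Y)-I(A;Y).
\]
As $\epsilon\to0$, semicontinuity gives $\liminf I(A;Y)\ge I(\pi_1;Y)$. Hence $W=\pi_1$ also satisfies \eqref{eq:extra}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
In Theorem~\ref{thm:main}, let $W=K_1=K_2$ attain $C_{\rm b}$, let $T_i=X_i'$ be independent and uniform, and let the other auxiliaries be constant. Then $\Phi=0$, $I_0=C_{\rm b}$ and $c_1=c_2=c_{12}=C_{\rm a}$. The choice $\rho=\min\{\Rf,C_{\rm b}\}$ gives the region.

For the converse, let $\nu_t=\Pr[K_{1,t}\ne K_{2,t}]$. Given $(Y^{t-1},Z_t)$ and possibly one message, $Y_t'$ carries at most
\[
\log q-H(Y_t'|X_{1,t}X_{2,t})=(1-\nu_t)C_{\rm a}
\]
bits about the messages. Next let $\Omega$ be $Y^{t-1}$ or $\Omega_t=(Z^{t-1},F^{t-1})$. The pair $(M_\oi,\Omega)$ determines $K_{\oi,t}$, so we may use $\Gamma_{K_{\oi,t}}$ as a reference law for $Z_t$:
\begin{equation}
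I(M_i;Z_t|M_\oi\Omega)\le\E\, D\big(P_{Z|X_1X_2}(\cdot|X_{1,t},X_{2,t})\,\big\|\,\Gamma_{K_{\oi,t}}\big)\le\nu_tD_* .
\label{eq:leak}
\end{equation}
Fano's inequality now gives $nR_i-o(n)\le\sum_t[\nu_tD_*+(1-\nu_t)C_{\rm a}]\le nC_{\rm a}$. Since $\Omega_t$ is a function of $Y^{t-1}$ and $(M_1,M_2,\Omega_t)$ determines the inputs at time $t$, it also gives
\[
n(R_1+R_2)-o(n)\le\sum_tI(M_1M_2;Z_t|\Omega_t)+\sum_t(1-\nu_t)C_{\rm a}.
\]
The first sum is at most $nC_{\rm b}$, because $\Gamma_*$ is a mixture of the $\Gamma_k$. By Lemma~\ref{lem:db} and \eqref{eq:leak}, it is also at most $n\Rf+2D_*\sum_t\nu_t\le n\Rf+C_{\rm a}\sum_t\nu_t$.
\end{proof}

\section{Example: the Binary Adder MAC}
\label{sec:adder}
Let $X_1,X_2\in\{0,1\}$ and $Y=X_1+X_2\in\{0,1,2\}$. The output determines the sum modulo $2$, so Theorem~\ref{thm:least} applies. Define
\[
\psi(e)=h(e)+1-e,\qquad
\phi(u)=h\Big(\frac{1-\sqrt u}{2}\Big)=1-\frac{f(u)}{\ln2},\qquad
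f(u)=\sum_{k\ge1}\frac{u^k}{2k(2k-1)} .
\]
The function $\phi$ is strictly concave and strictly decreasing on $[0,1]$, and $\phi(u)\le1-u/(2\ln2)$. The function $\psi$ has its maximum $\log3$ at $e=1/3$ and strictly decreases after it. For a pair $(R_1,R_2)\in[0,1]^2$, define $r_i\in[0,1]$, $e$ and $\Delta$ by
\[
R_i=\phi(r_i^2),\qquad e=\tfrac12(1-r_1r_2),\qquad\Delta=|r_1-r_2|.
\]
Let $\tau_0\approx0.2753$ be the unique root in $(0,1/3)$ of $2\phi(\tau)=\psi\big(\frac{1-\tau}2\big)$, and put
\[
e_0=\tfrac12(1-\tau_0)\approx0.3624,\qquad R^*=\phi(\tau_0)\approx0.7911 .
\]
The perfect-feedback sum-capacity is $2R^*$~\cite{W84}.

\begin{theorem}
\label{thm:adder}
For the binary adder MAC, a Pareto-optimal point of $\Cc_\infty$ other than $(1,\frac12)$ and $(\frac12,1)$ lies in $\Cc(\Rf)$ if and only if
\begin{equation}
\Rf\ge e\,\phi\Big(\frac{\Delta^2}{4e^2}\Big).
\label{eq:threshold}
\end{equation}
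Moreover, the following are equivalent: (i) $\Cc(\Rf)=\Cc_\infty$; (ii) the largest sum-rate in $\Cc(\Rf)$ is $2R^*$; (iii) $\Rf\ge e_0$.
\end{theorem}

\begin{proposition}
\label{prop:gap}
For the binary adder MAC and every $\Rf<R^*$, the supremum of $R_1+R_2$ over $\Bc(\Rf)$ is strictly less than $2R^*$.
\end{proposition}

For $e_0\le\Rf<R^*$, Theorem~\ref{thm:main} thus gives the capacity region, while the closed convex hull of the region of~\cite{BA} does not. The constant $R^*$ is sharp: at $\Rf=R^*$ the latter region contains $(R^*,R^*)$, by the choice $U_i=X_i$, $Y_{12}=Y$ with constant $V_i,Y_i$.

\begin{proof}[Proof of Theorem~\ref{thm:adder}]
\emph{1) The region $\Cc_\infty$.} This region was evaluated in~\cite{W84,TU}. We repeat the evaluation because we need its cases of equality. Let $W$ satisfy \eqref{eq:CL}, and put $\sigma_i=\E[(-1)^{X_i}|W]$. Then $R_i\le\E\phi(\sigma_i^2)\le\phi(\E\sigma_i^2)$, so $\E\sigma_i^2\le r_i^2$. By the Cauchy-Schwarz inequality,
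\[
e':=\Pr[X_1\ne X_2]=\tfrac12(1-\E\sigma_1\sigma_2)\ge e .
\]
Also $H(Y)\le\psi(e')$, with equality if and only if $\E[\sigma_1+\sigma_2]=0$. Hence $R_1+R_2\le\psi(\max\{e,\frac13\})$. This inequality describes $\Cc_\infty$ within $[0,1]^2$: take $(\sigma_1,\sigma_2)$ uniform on $\pm(r_1,r_2)$, scaled down to $e'=\frac13$ if $e<\frac13$.

If $R_i=1$, the inequality reads $R_\oi\le\frac12$. This gives the two corners, which need no feedback. Any other Pareto-optimal point has $r_1,r_2>0$ and meets the inequality with equality. It cannot have $e\le\frac13$, since then $r_1^2+r_2^2\ge\frac23$ and $R_1+R_2\le2-1/(3\ln2)<\log3$. Therefore
\begin{equation}
\tfrac13<e<\tfrac12,\qquad \tfrac32<R_1+R_2=\psi(e)<\log3=C_{\rm co}.
\label{eq:arc}
\end{equation}
At such a point every inequality above is tight. By strict concavity of $\phi$, this forces
\begin{equation}
(\sigma_1,\sigma_2)\ \text{is uniform on}\ \{(r_1,r_2),\,(-r_1,-r_2)\}.
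\label{eq:rigid}
\end{equation}

\emph{2) The least feedback rate.} By Theorem~\ref{thm:least}, \eqref{eq:arc} and \eqref{eq:rigid}, the point lies in $\Cc(\Rf)$ if and only if $\Rf$ is at least
\[
R_1+R_2-H(Y|W)=H(X_1X_2|WY).
\]
Given $W$, the probabilities of the inputs $(0,1)$ and $(1,0)$ add up to $e$ and differ by $\Delta/2$. This gives \eqref{eq:threshold}.

\emph{3) The symmetric point.} Put $\mu=(r_1^2+r_2^2)/2=r_1r_2+\Delta^2/2$. If a point satisfying \eqref{eq:arc} has $e\le e_0$, then $\mu\ge\tau_0+\Delta^2/2$ and
\[
\psi(e)=R_1+R_2\le2\phi(\mu)\le2\phi(\tau_0)=\psi(e_0)\le\psi(e).
\]
So $\Delta=0$ and the point is $(R^*,R^*)$. Every other point satisfying \eqref{eq:arc} has $e>e_0$ and a smaller sum-rate. Thus $(R^*,R^*)$ is the only point of $\Cc_\infty$ with sum-rate $2R^*$, and its threshold \eqref{eq:threshold} is $e_0$. This proves (i)$\Rightarrow$(ii)$\Rightarrow$(iii).

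\emph{4) No point needs more.} For (iii)$\Rightarrow$(i), consider a point satisfying \eqref{eq:arc} with $e>e_0$. Both rates exceed $\frac12$, so $r_i^2<\ln2<0.7$. On $[0,0.7]$ we have $f'\ge\frac12$ and $f''(u)\le\frac16+\frac{u}{4(1-u)}\le\frac34$. From $R_1+R_2<2R^*$ and Taylor's formula,
\[
2f(\tau_0)<f(r_1^2)+f(r_2^2)\le2f(\mu)+\frac34\Big(\frac{r_1^2-r_2^2}2\Big)^2\le2f(\mu)+\frac34\mu\Delta^2 .
\]
If $\mu<\tau_0$, then $f'\ge\frac12$ and $\tau_0<0.28$ give $\tau_0-\mu\le0.21\Delta^2$. For $\mu\ge\tau_0$ this bound is trivial. Hence $e-e_0=\frac12(\tau_0-\mu+\Delta^2/2)\le0.355\Delta^2$. Since $e<\frac12$,
\[
e\,\phi\Big(\frac{\Delta^2}{4e^2}\Big)\le e-\frac{\Delta^2}{8e\ln2}\le e-\frac{\Delta^2}{4\ln2}\le e-0.36\Delta^2\le e_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Take a sequence of stationary pairs with constant $T_1,T_2$, and rates satisfying \eqref{eq:BA}, such that $R_1+R_2\to2R^*$. The auxiliary alphabets may grow along the sequence. We show that $\liminf\Phi\ge R^*$.

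\emph{1) A Cover-Leung variable.} Let $W^*=(\tilde S,\tilde X_1,\tilde X_2,W)$. By \eqref{eq:kernel} and stationarity, the two groups $(\tilde Y_i,\tilde U_i,V_i,U_i,X_i)$, $i\in\{1,2\}$, are independent given $W^*$. The conditional law of $(\tilde U_i,V_i,U_i,X_i)$ depends only on $(\tilde S,\tilde X_i,W)$. In particular $p_i=\Pr[X_i=1|W^*]$ is a function of $G_i$.

Recall that $g_1$ equals \eqref{eq:exponent} with $O=(G_2,\hat Y_2)$. Adding $(\tilde X_1,X_1)$ to the conditioning lowers the last entropy there to
\[
H(\tilde U_1V_1|W^*X_1)=H(\tilde U_1|\tilde W\tilde V_1\tilde X_1)+H(V_1|\tilde S\tilde U_1)-I(V_1;X_1|W^*).
\]
So $g_1\le I(U_1;X_1|WV_1)+I(V_1;X_1|W^*)$. Since $a_1=H(X_1|WV_1U_1)$, we get $R_1\le a_1+g_1\le H(X_1|W^*)$, and likewise for $R_2$. Furthermore,
\[
R_1+R_2\le a_{12}+d_{12}+I_0=H(Y|\tilde S\tilde YW)+I(W;Y|\tilde W\tilde Y)\le H(Y).
\]
Thus $W^*$ satisfies \eqref{eq:CL}. The right sides of \eqref{eq:CL} are continuous functions of the law of $(p_1,p_2)$. Every limit point of the rates and of this law is therefore $(R^*,R^*)$ together with the law given by \eqref{eq:rigid}. By compactness,
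\begin{equation}
\E|p_1-p_2|\to0,\qquad\E h(p_i)\to R^*.
\label{eq:conv}
\end{equation}
We have $\Pr[X_1=1|G_2]=\E[p_1|G_2]$, which is within $\E|p_1-p_2|$ of $p_2$ in mean. Hence $H(X_1|G_2)\to R^*$, and likewise $H(X_2|G_1)\to R^*$.

\emph{2) Three terms vanish.} The chain rule gives
\[
a_{12}=a_1+a_2-H(X_1X_2|QY),\qquad a_i+g_i=H(X_i|G_\oi)-I(U_iV_i;X_i|G_\oi\hat Y_\oi).
\]
Since $R_1+R_2\le a_{12}+g_1+g_2$, it follows that
\begin{equation}
H(X_1X_2|QY)\to0,\qquad I(U_iV_i;X_i|G_\oi\hat Y_\oi)\to0\quad\text{for }i\in\{1,2\}.
\label{eq:vanish}
\end{equation}

\emph{3) One transmitter learns the other's input.} Let $\theta_i=\E[X_i|WV_iU_i]$ and $\delta_i=\E[\theta_i(1-\theta_i)|W^*]$. The bound $h(x)\ge4x(1-x)$ and the independence of the two groups give
\[
H(X_1X_2|QY)\ge4\,\E[\theta_1(1-\theta_1)\theta_2(1-\theta_2)]=4\,\E[\delta_1\delta_2].
\]
So $\E\min\{\delta_1,\delta_2\}\to0$. Consider the estimates
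\[
\eta_i=\E[X_i|G_\oi\hat Y_\oi],\qquad\eta_i'=\E[X_i|G_\oi\hat Y_\oi U_iV_i],\qquad\zeta_i=\E[X_i|W^*X_\oi\hat Y_\oi].
\]
By \eqref{eq:vanish} and Pinsker's inequality, $\E|\eta_i-\eta_i'|\to0$. The estimate $\eta_i'$ does not change if $W^*$ is added to its conditioning, and $\zeta_i$ does not change if $G_\oi$ is added. Given $W^*$, the mean squared error of $\eta_i'$ is therefore at most that of $\theta_i$, and that of $\zeta_i$ is at most that of $\eta_i$. Hence
\[
\E[\zeta_i(1-\zeta_i)|W^*]\le\E[(X_i-\eta_i)^2|W^*]\le\delta_i+2\,\E\big[|\eta_i-\eta_i'|\,\big|\,W^*\big].
\]
Write $H_*$ for entropy under the conditional law given $W^*$, and put $\beta_i=H_*(X_i|X_\oi\hat Y_\oi)=\E[h(\zeta_i)|W^*]$. From $h(x)\le2\sqrt{x(1-x)}$ and Jensen's inequality,
\begin{equation}
\E\min\{\beta_1,\beta_2\}\to0 .
\label{eq:beta}
\end{equation}

\emph{4) The feedback rate.} Put $\alpha_i=H_*(X_i|X_\oi Y_{12})$, so that $\alpha_i\ge\beta_i$. The descriptions are generated from $(W,Y)$, so adding $W^*$ to the conditioning in $\Phi$ can only lower each term. After that, $G_i$ can be replaced by $X_i$. Therefore
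\begin{align}
\Phi&\ge I(Y;Y_{12}|W^*X_2)+I(Y;Y_2|W^*X_2Y_{12})+I(Y;Y_1|W^*X_1Y_{12})\nonumber\\
&=\E\big[(h(p_1)-\alpha_1)+(\alpha_1-\beta_1)+(\alpha_2-\beta_2)\big]\nonumber\\
&\ge\E\big[h(p_1)-\min\{\beta_1,\beta_2\}-|\alpha_1-\alpha_2|\big].
\label{eq:phi}
\end{align}
The last step drops the term $\alpha_i-\beta_i$ with the larger $\beta_i$.

Finally, let $\xi_i=\E[X_i|W^*Y_{12}]$. The chain rule gives $\alpha_1-\alpha_2=\E[h(\xi_1)-h(\xi_2)|W^*]$. The inputs $(0,1)$ and $(1,0)$ induce the same law of $Y_{12}$, so $\E|\xi_1-\xi_2|=\E|p_1-p_2|\to0$. Thus $\E|\alpha_1-\alpha_2|\to0$. Together with \eqref{eq:conv}, \eqref{eq:beta} and \eqref{eq:phi}, this gives $\liminf\Phi\ge R^*$.
\end{proof}

\end{document}
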